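# A TWO-TERM WEYL LAW FOR THE DEGREES OF FREEDOM OF ISOTROPIC TOTAL VARIATION AT SMOOTH IMAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The degrees of freedom (DOF) of the generalized lasso count dimensions. For isotropic total variation (TV), they are given by the trace of a large data-dependent inverse matrix. We ask what this trace counts. Consider forward differences on a periodic $n\times n$ grid, and a TV solution that samples a generic smooth function $f$. If the regularization parameter satisfies $n^{-1}\ll\lambda\le e^{o(n)}$, we prove that the DOF are asymptotic to
$$\mathcal W(f)\,n^{5/4}\lambda^{-3/4}+\mathcal L(f)\,n,$$
with explicit constants. The second term counts the local minima along the rows, columns and antidiagonals. It comes from almost unshrunk modes concentrated on explicit curves. When the data, rather than the solution, are smooth, the same law holds locally away from critical points, provided $\lambda\le n^{1-\gamma}$ for some $\gamma>0$ and the noise level is $o(n^{-3/2})$. We also refine the known nullity bound for arbitrary images.

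***Index Terms***— Degrees of freedom (DOF), total variation (TV), Weyl law, zero modes, random walk.

## 1. INTRODUCTION

Let $y=Ax_0+b$ be a noisy observation of an image with $N=n^2$ pixels. Its isotropic TV reconstruction [1] is
$$x^\star\in\arg\min_x\ \tfrac12\|y-Ax\|^2+\lambda\sum_z|Dx(z)|,\tag{1}$$
where $D$ is the forward-difference gradient and $|\cdot|$ is the Euclidean norm. The divergence of $y\mapsto Ax^\star$ is the DOF term of Stein's unbiased risk estimate [2]. In denoising, it is the sum of the *leverages* $\partial x^\star(z)/\partial y(z)$.

For anisotropic TV denoising, this divergence is the number of constant pieces of the solution [3]. For (1), Vaiter et al. [4] and Xue and Blu [5] expressed it as the trace of an inverse matrix. Xue and Blu also bounded it by $\mathrm{nullity}(D_{\mathcal J})$, where $\mathcal J$ is the set on which $Dx^\star$ vanishes. In practice, the trace is estimated by random probing [6] or, recently, by a neural network [7]. The risk bounds of [8, 9] concern the anisotropic penalty. We know of no asymptotic evaluation of the isotropic trace.

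This paper asks what the trace counts, and where in the image the DOF lie. For smooth images there are two contributions. The first is spread over the image and decays like $\lambda^{-3/4}$. The second does not depend on $\lambda$, and dominates once $\lambda\gg n^{1/3}$. It lies on certain curves along which the level lines are horizontal, vertical or antidiagonal.

The second contribution has a precedent in mechanics. Kane and Lubensky [10] showed that periodic frames with as many constraints as unknowns can carry zero modes on walls between different phases. The Hessian of isotropic TV has one constraint per pixel, and behaves similarly. Here, however, the coefficients vary continuously and degenerate on the walls, and we need a full trace. We study it through a random walk for which the image is a martingale. Related walks appear in the dimer theory of Kenyon and Sheffield [11].

## 2. THE HESSIAN OF TOTAL VARIATION

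The statements of Sections 2 and 3 are proved in Section 5.

### 2.1. Notations and definitions

Pixels are points $z\in(\mathbb Z/n\mathbb Z)^2$, and $Du(z)=(u(z+e_1)-u(z),\,u(z+e_2)-u(z))$. This vector depends on the *triangle* $\Delta_z=\{z,z+e_1,z+e_2\}$.

Fix an image $x$. Put $\mu_z=|Dx(z)|$, $\mathcal I=\{z:\mu_z>0\}$ and $\mathcal J=\mathcal I^c$. For $z\in\mathcal I$, let $\tau_z$ be a unit vector orthogonal to $Dx(z)$, and set
$$Q_z(u)=\lambda\mu_z^{-1}\big(\tau_z\cdot Du(z)\big)^2 .$$
For $z\in\mathcal J$, set $Q_z(u)=0$ if $Du(z)=0$, and $+\infty$ otherwise. Let $Q=\sum_zQ_z$.

A *form* will mean a nonnegative quadratic form on a subspace, extended by $+\infty$. If $\Gamma$ is an orthonormal basis of the subspace and $H$ is the matrix of the form in that basis, put $G_Q=\Gamma(I+H)^{-1}\Gamma^\top$. Then
$$\langle v,G_Qv\rangle=\sup_{u\ne0}\frac{\langle v,u\rangle^2}{\|u\|^2+Q(u)}.\tag{2}$$
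The leverages are $h_Q(z)=G_Q(z,z)$. Assuming $\ker A\cap\ker D_{\mathcal J}=\{0\}$, the DOF formula of [4, 5] reads
$$\widehat{\mathrm{df}}_A(x,\lambda)=\mathrm{Tr}\big((\Gamma^\top A^\top A\Gamma+H)^{-1}\Gamma^\top A^\top A\Gamma\big).\tag{3}$$
For $A=I$ we write $\widehat{\mathrm{df}}=\mathrm{Tr}\,G_Q$. For injective $A$ and almost every $y$, formula (3) at $x=x^\star$ equals the divergence [4]. Our results concern the explicit quantities (2) and (3).

**Remark 1:** The matrix $S^\star$ of [5] represents the blocks $\tau_z\tau_z^\top/\mu_z$. Its off-diagonal entries should be read with a minus sign.

### 2.2. One averaging rule per triangle

Order all pixels by their value in $x$, breaking ties in any fixed way. For $z\in\mathcal I$, list the vertices of $\Delta_z$ in this order as $p_-,p,p_+$, and call $p$ the *pivot*. Put
$$\omega_z=x(p_+)-x(p_-),\qquad\theta_z=\frac{x(p)-x(p_-)}{\omega_z}\in[0,1].$$

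**Lemma 2.1** *For $z\in\mathcal I$,*
$$Q_z(u)=W_z\big(u(p)-\theta_zu(p_+)-(1-\theta_z)u(p_-)\big)^2,\qquad W_z=\frac{\lambda\omega_z^2}{\mu_z^3}\in\Big[\frac{\lambda}{2\mu_z},\frac{2\lambda}{\mu_z}\Big].$$

**Lemma 2.2**

*(a) If $\|u\|^2+Q(u)\le\kappa(\|u\|^2+Q'(u))$ for all $u$, then $h_{Q'}\le\kappa h_Q$.*

*(b) Imposing $r$ linear conditions on $u$ lowers the sum of the leverages over any set of pixels by at most $r$.*

*(c) $\widehat{\mathrm{df}}_A(x,\lambda)\le\widehat{\mathrm{df}}(x,\lambda/\|A\|^2)$. If $\|Au\|\ge\alpha\|u\|$ for all $u$, with $\alpha>0$, then $\widehat{\mathrm{df}}_A(x,\lambda)\ge\widehat{\mathrm{df}}(x,\lambda/\alpha^2)$.*

### 2.3. Generic smooth images

Let $f\in C^\infty(\mathbb T^2)$, where $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ has coordinates $\xi$. We write $z\in n\Omega$ when $z/n\in\Omega$. To each edge direction $a$ of the triangle we attach a vector $a'$ pointing to the third vertex, and a coordinate $\pi_a$ that is constant along $a$:

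| $a$ | $a'$ | $\pi_a$ |
|---|---|---|
| $e_1$ | $e_2$ | $\xi_2$ |
| $e_2$ | $e_1$ | $\xi_1$ |
| $e_1-e_2$ | $-e_1$ | $\xi_1+\xi_2$ |

Call $f$ *generic* if $0$ is a regular value of $\nabla f$ and of the three maps $(\partial_af,\partial_a^2f)$. By jet transversality, such functions form an open dense set. Each $Z_a=\{\partial_af=0\}$ is then a smooth curve. Let $Z=\bigcup_aZ_a$, and define
$$Z_a^\pm=\{\xi\in Z_a:\ \pm\,\partial_a^2f\cdot\partial_{a'}f>0\},\qquad\ell^\pm(K)=\sum_a\int_{Z_a^\pm\cap K}|d\pi_a| .$$
Define also the density
$$w=c_*\,\frac{|\nabla f|^{9/4}}{|\partial_1f\,\partial_2f\,(\partial_1f-\partial_2f)|^{1/2}},\qquad c_*=\frac{\Gamma(1/4)^2}{2(2\pi)^{3/2}}\approx0.4173,\tag{4}$$
where $\Gamma(\cdot)$ is Euler's function. It is integrable, since $w\le C(\min_a|\partial_af|)^{-1/2}$. Finally, put
$$\mathcal W(f)=\int_{\mathbb T^2}w,\qquad\mathcal L(f)=\sum_a\int_0^1\#\{\text{local minima of $f$ on the closed line }\pi_a=c\}\,dc .$$
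Every closed line carries a minimum, so $\mathcal L(f)\ge3$.

## 3. MAIN RESULTS

In Sections 3.1 and 3.2, $f$ is a fixed generic function, $n\to\infty$, and $\lambda$ may depend on $n$. We write
$$\mathcal M(K)=n^{5/4}\lambda^{-3/4}\int_Kw+n\,\ell^+(K),\qquad E=n^{5/4}\lambda^{-3/4}+n .$$
A compact set $K\subset\mathbb T^2$ is *regular* if its boundary has zero area and zero $\ell^+$-measure.

### 3.1. The two-term law

**Theorem 3.1** *Let $x(z)=f(z/n)$. If $n\lambda\to\infty$ and $\log(n\lambda)=o(n)$, then*
$$\widehat{\mathrm{df}}(x,\lambda)=(1+o(1))\big(\mathcal W(f)\,n^{5/4}\lambda^{-3/4}+\mathcal L(f)\,n\big).\tag{5}$$
*More precisely, for every regular $K$,*
$$\sum_{z\in nK}h_Q(z)=\mathcal M(K)+o(E).\tag{6}$$

**Remark 2:** Every image $x$ solves (1) with $A=I$ for suitable data: add to $x$ a subgradient of the penalty at $x$. The range of $\lambda$ includes the continuum scaling $\lambda\asymp n$.

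The second term survives severe blur, but it is sensitive to the discretization.

**Corollary 3.1** *In Theorem 3.1, suppose also that $\lambda/n^{1/3}\to\infty$.*

*(i) If $e^{-o(n)}\|u\|\le\|Au\|\le\|u\|$ for all $u$, then $\widehat{\mathrm{df}}_A(x,\lambda)\sim\mathcal L(f)\,n$.*

*(ii) If the penalty, and hence $Q$, is replaced by the average of its forward-difference and backward-difference versions, then $\widehat{\mathrm{df}}(x,\lambda)=o(n)$.*

### 3.2. Denoising of smooth data

The next result makes no regularity assumption on the solution.

**Theorem 3.2** *Let $A=I$ and $y(z)=f(z/n)+b(z)$. Assume that $n\lambda\to\infty$, that $\lambda\le n^{1-\gamma}$ for a fixed $\gamma>0$, and that $\|b\|^2=o(E/n^2)$. Then the leverages at $x^\star$ satisfy (6) for every regular $K$ containing no critical point of $f$. In particular,*
$$\widehat{\mathrm{df}}(x^\star,\lambda)\ge(1-o(1))\big(\mathcal W(f)\,n^{5/4}\lambda^{-3/4}+\mathcal L(f)\,n\big).$$

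**Remark 3:** For Gaussian noise of standard deviation $o(n^{-3/2})$, these conclusions hold in probability.

### 3.3. A bound for arbitrary images

The triangles indexed by $\mathcal J$ join the pixels into connected *zones*, some of which may be single pixels. There are $s=\mathrm{nullity}(D_{\mathcal J})$ zones. Call $\mathcal T\subset\mathcal I$ *acyclic* if its pivots lie in distinct zones, and the zones can be ordered so that, in each triangle of $\mathcal T$, the zone of the pivot strictly precedes the zones of the other two vertices.

**Proposition 3.1** *For every image $x$, every $\lambda>0$, every $A$ for which (3) is defined, and every acyclic $\mathcal T$,*
$$\widehat{\mathrm{df}}_A(x,\lambda)\le s-|\mathcal T|+\|A\|\Big(\frac{8N}{\lambda}\sum_{z\in\mathcal T}\mu_z\Big)^{1/2}.\tag{7}$$

**Remark 4:** The choice $\mathcal T=\emptyset$ gives the nullity bound of [5].

## 4. EXAMPLES AND DISCUSSIONS

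### 4.1. A smooth image

The function $f=\sin2\pi\xi_1+2\sin2\pi\xi_2$ is generic. On each horizontal, vertical or antidiagonal line it is a nonconstant sinusoid with one minimum. Thus $\mathcal L(f)=3$, and $\widehat{\mathrm{df}}\sim3n$ throughout $n^{1/3}\ll\lambda\le e^{o(n)}$.

Both terms of (5) have an informal explanation. For a constant gradient with unit direction $\nu$, the squared symbol of $\tau\cdot D$ at a small frequency $\alpha\tau+\beta\nu$ is approximately
$$\alpha^2+\tfrac14\nu_1^2\nu_2^2(\nu_1-\nu_2)^2\beta^4 .$$
This is the squared symbol of a heat operator, which accounts for the exponent $3/4$.

Across $Z$, the pivot switches to another vertex of the triangle. Along $Z_a^+$, some pixels are left without an averaging rule. Along $Z_a^-$, some receive two. The missing rules produce the second term.

The orientation bias of forward differences is well known [12], as are symmetrized schemes [13]. Corollary 3.1 shows that the choice of scheme can change the order of magnitude of the DOF.

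### 4.2. Sharpness of the general bound

Let $n$ be even and $x(z)=\mathrm{dist}(z_1,n\mathbb Z)$. Then $Q(u)=\lambda\sum_z(u(z+e_2)-u(z))^2$. For $1\ll\lambda\ll n^2$,
$$\widehat{\mathrm{df}}=n\sum_{k=0}^{n-1}\frac1{1+4\lambda\sin^2(\pi k/n)}\sim\frac{N}{2\sqrt\lambda}.$$
Break ties within columns by $z_2$. The $(n-1)^2$ triangles that do not wrap around the torus are then acyclic, and (7) gives at most $2n+\sqrt8\,N/\sqrt\lambda$. Its last term is therefore sharp up to a constant.

## 5. PROOFS

### 5.1. Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Up to sign, $\mu_z\tau_z\cdot Du(z)$ is the determinant of the restrictions of $1,x,u$ to $\Delta_z$. Expanding along the column $u$ gives the formula. The bounds follow from $\mu_z/\sqrt2\le\omega_z\le\sqrt2\mu_z$. ∎

*Proof of Lemma 2.2.* Part (a) follows from (2).

For (b), let $Q'$ be the restricted form. In the norm $(\|u\|^2+Q(u))^{1/2}$, the vector $G_{Q'}v$ is the orthogonal projection of $G_Qv$ onto the smaller subspace. So $G_Q-G_{Q'}$ has rank at most $r$. By (2), it lies between $0$ and $I$.

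For (c), formula (3) is the sum of $(1+\zeta)^{-1}$ over the eigenvalues $\zeta$ of the pencil $(H,\Gamma^\top A^\top A\Gamma)$. Apply the min–max principle. ∎

### 5.2. Sinks and the random walk

In Sections 5.2–5.5 we allow $x(z)=f_n(z/n)$, where $f_n\to f$ in $C^\infty$. Put $t=n\lambda$, so that $E=n^2t^{-3/4}+n$ and $W_z\ge ct$. The constants $c,C>0$ do not depend on $n$, which is taken large.

Let $\rho(z)=n^2\mu_z$, and let $d(z)$ be $n^2$ times the smallest gap between the three values of $x$ on $\Delta_z$. Each edge difference of $x$, multiplied by $n^2$, is $C$-Lipschitz in $z$. Also $d\le\rho\le Cn$.

The difference quotients of $f_n$ converge in $C^1$ to derivatives of $f$, and $0$ is a regular value of $\nabla f$ and of each $\partial_af$. Hence, for $r\ge1$ and any disc $B$ of radius $\varepsilon\in[1/n,1]$,
$$\#\{z\in nB:d(z)\le r\}\le C\varepsilon nr,\qquad\#\{z:\rho(z)\le r\}\le Cr^2 .\tag{8}$$

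Let $\deg(p)$ be the number of triangles in $\mathcal I$ with pivot $p$. Call $p$ a *sink* if $\deg(p)=0$.

**Lemma 5.1** *The measures $n^{-1}\sum_{p\text{ sink}}\delta_{p/n}$ converge weakly to $\ell^+$, and $\ell^+(\mathbb T^2)=\mathcal L(f)$. Each point of $Z_a^+$ has a neighbourhood on which $\deg\le1$.*

*Proof.* If $d(p)>C$, the three triangles containing $p$ have their vertices ordered alike, so $\deg(p)=1$.

Consider a small neighbourhood of a point of $Z_a^\pm$. Changing the sign of the image and reversing the order if necessary, assume $\partial_{a'}f>0$. In every triangle there, the vertex opposite the $a$-edge is the highest. The pivot is thus the higher end of the $a$-edge. Each $a$-edge belongs to exactly one triangle, so $\deg(p)$ is the number of pixels among $p\pm a$ that are lower than $p$.

Along each lattice line parallel to $a$, the image is strictly convex near $Z_a^+$ and strictly concave near $Z_a^-$. A crossing of $Z_a^+$ therefore produces one pixel of degree $0$, and a crossing of $Z_a^-$ produces one of degree $2$. That pixel lies within $o(n)$ of the crossing, and all other degrees equal $1$. Consecutive lines differ by $1/n$ in $\pi_a$.

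Only finitely many points of $Z$ lie in no $Z_a^\pm$. By (8), their $\varepsilon$-neighbourhoods contain $O(\varepsilon n)$ pixels of degree other than $1$. This proves the weak convergence. It also gives
$$n^{-1}\sum_p(\deg(p)-1)\to\ell^-(\mathbb T^2)-\ell^+(\mathbb T^2).$$
The sum equals $-|\mathcal J|=O(1)$, so the two masses agree. Together they count all minima and maxima along the lines, which gives $2\mathcal L(f)$. ∎

For each pixel $p$ that is not a sink, choose a triangle with pivot $p$. Let a walk move from $p$ to $p_+$ with probability $\theta$, and to $p_-$ otherwise. The walk is killed at sinks. Denote its transition matrix by $P$, and its law after $k$ steps from $z$ by $r_k$. Note that $Px=x$ away from sinks.

If $\alpha_0=1$ and $\alpha_M=0$, summation by parts gives, for every $u$,
$$u(z)=\sum_{k<M}\Big(\alpha_k\langle r_k,u-Pu\rangle+(\alpha_k-\alpha_{k+1})\langle r_{k+1},u\rangle\Big).\tag{9}$$

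Suppose $d(z)$ is large. All triangles within distance $cd(z)$ of $z$ are ordered alike, so the steps $v_\pm=p_\pm-p$ are constant there. They form a basis of $\mathbb Z^2$. Give the pixel $z+kv_-+j(v_+-v_-)$ the *layer coordinates* $(k,j)$. The walk then moves from $(k,j)$ to $(k+1,j)$ or $(k+1,j+1)$. We write $\nabla r_k$ for the differences of $r_k$ in $j$.

**Lemma 5.2** *There are $c_0>0$ and $C_0\ge1/c_0$ with the following properties.*

*(i) If $\rho(z)\ge C_0$, the walk from $z$ visits no pixel twice in its first $c_0\rho(z)$ steps.*

*(ii) If $d=d(z)\ge C_0$ and $k\le c_0d$, then*
$$\|r_{k+1}\|^2\le\Big(1+\frac Cd\Big)\|r_k\|^2-\frac{cd}{n}\|\nabla r_k\|^2,\qquad\|r_k\|^2\le C\Big(\frac{n}{d(k+1)}\Big)^{1/2}.\tag{10}$$

*Proof.* (i) One of the two gaps adjacent to the pivot of $\Delta_z$ is at least $\mu_z/3$; say it is the upper one. Within distance $c\rho(z)$, the same vertex of every triangle is then the highest. Consider the lattice lines parallel to the opposite edge. Each step either moves to the next line, always on the same side, or stays on its line and descends in the pixel order. No cycle is possible.

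(ii) In the region reached, $\theta(1-\theta)\ge cd/n$, and neighbouring values of $\theta$ differ by at most $C/d$. With $\theta_j$ denoting the values in layer $k$,
$$r_{k+1}(j)=\big[(1-\theta_j)r_k(j)+\theta_jr_k(j-1)\big]+(\theta_{j-1}-\theta_j)r_k(j-1).$$
The square of the bracket equals
$$(1-\theta_j)r_k(j)^2+\theta_jr_k(j-1)^2-\theta_j(1-\theta_j)\big(r_k(j)-r_k(j-1)\big)^2 .$$
The remaining term has norm at most $(C/d)\|r_k\|$. Summing over $j$ gives the first inequality.

The second follows by Nash's argument [14]. Since $\|r_k\|^2\le\|r_k\|_\infty$ and $\|r_k\|_\infty^2\le2\|r_k\|\|\nabla r_k\|$, we have $\|r_k\|^6\le4\|\nabla r_k\|^2$. Thus $\beta_k=(1+C/d)^{-k}\|r_k\|^2$ satisfies $\beta_{k+1}\le\beta_k-c(d/n)\beta_k^3$. Hence $\beta_k^{-2}\ge1+ckd/n$. ∎

### 5.3. The bulk term

For $\Omega\subset\mathbb T^2$, let $Q^\Omega=\sum_{z\in n\Omega}Q_z$, and let $Q_\Omega$ be the restriction of $Q$ to vectors supported in $n\Omega$. Then $Q^\Omega\le Q\le Q_\Omega$.

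**Lemma 5.3** *Let $t\to\infty$ with $t\le n^{3/2}$. If $\Omega$ is open and $z/n\to\xi\in\Omega\setminus Z$, then $t^{3/4}h(z)\to w(\xi)$ for both $Q^\Omega$ and $Q_\Omega$.*

*Proof. Rescaling.* Put $T=\sqrt{W_z}$ and $R=\sqrt{\theta_z(1-\theta_z)T}$. The product of the three gaps of $\Delta_z$ is $\theta_z(1-\theta_z)\omega_z^3$. Hence $c_*/(TR)\sim t^{-3/4}w(\xi)$, and we must show that $TR\,h(z)\to c_*$.

On the box $|k|,|j|\le n^{7/8}$, the quantities $\theta,\omega,W$ equal their values at $z$ up to a factor $1+o(1)$. Assign to the pixel $(k,j)$ the coordinates
$$S=\frac kT,\qquad Y=\frac{x(k,j)-x(z)}{\omega_zR}.$$
Within a layer, $Y$ has spacing $(1+o(1))/R$. We identify vectors on the box with step functions on cells of area $(1+o(1))/(TR)$. Since $T=O(n^{3/4})$, these cells eventually cover every bounded set.

Along the walk, $Y$ is a martingale with increments $O(1/R)$ and conditional variances $(1+o(1))/T$. Let $\mathcal H=\partial_S+\frac12\partial_Y^2$. For $\varphi=\Phi(S,Y)$ with $\Phi\in C_c^\infty(\mathbb R^2)$, Taylor's formula gives, uniformly,
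$$T(P\varphi-\varphi)=\mathcal H\Phi+o(1),\qquad T(P^\top\varphi-\varphi)=\mathcal H^*\Phi+o(1).\tag{11}$$
In the second relation, the incoming weights and increments differ from the outgoing ones by $O(1/n)$ and $O(1/(nR))$. This costs $O(T/n)=o(1)$.

By Fourier transformation, every $U$ with $U,\mathcal HU\in L^2(\mathbb R^2)$ is continuous, and
$$\sup_U\frac{U(0)^2}{\|U\|_2^2+\|\mathcal HU\|_2^2}=\frac1{4\pi^2}\iint\frac{d\alpha\,d\beta}{1+\alpha^2+\beta^4/4}=\frac{\sqrt2}{4\pi}\int_{\mathbb R}\frac{d\beta}{\sqrt{1+\beta^4}}=c_* .\tag{12}$$
Moreover, $C_c^\infty$ is dense in this space.

*Lower bound.* Insert $u=\Phi(S,Y)$ into (2). By (11) and (12), $\liminf TR\,h_{Q_\Omega}(z)\ge c_*$.

*Convergence of the kernel.* Let $g_n$ be the step function with values $Rr_k(j)$, and let $g(S,\cdot)$ be the centred Gaussian density of variance $S$. We claim that $g_n\to g$ in $L^2([0,2]\times\mathbb R)$.

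By (10), the strip $S\le\delta$ contributes at most $C\sqrt\delta$ to $\|g_n\|_2^2$. Summing the first inequality of (10) over $\delta T\le k\le2T$ gives $\sum\|\nabla r_k\|^2\le C(\delta T)^{-1/2}$. Therefore
$$\int_\delta^2\!\!\int|g_n(S,Y+\eta)-g_n(S,Y)|^2\,dY\,dS\le C\delta^{-1/2}(|\eta|+1/R)^2 .$$
So mollification in $Y$ changes $g_n$ uniformly little on $\delta\le S\le2$.

A martingale whose increments tend uniformly to zero, and whose conditional variances sum to $S+o(1)$, is asymptotically $\mathcal N(0,S)$ [15, Corollary 3.1]. Thus $g_n(S,\cdot)\to g(S,\cdot)$ weakly as measures. After any fixed mollification, the convergence holds in $L^2$, by Plancherel's theorem and dominated convergence. The claim follows.

*Upper bound.* Take any $u$ with $\|u\|^2+Q^\Omega(u)=TR$. The step functions $U_n$ and $F_n$ of $u$ and $T(Pu-u)$ satisfy $\|U_n\|_2^2+\|F_n\|_2^2\le1+o(1)$. Every subsequence has a further subsequence along which they converge weakly, to $U$ and $F$ say. By (11), $F=\mathcal HU$.

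Apply (9) with $\alpha_k=(1-k/T)_+$. The strong convergence of $g_n$ gives
$$u(z)\to\int_0^1\!\!\int\big(U-(1-S)\mathcal HU\big)g\,dY\,dS=U(0).$$
The last identity holds for $U\in C_c^\infty$ by integration by parts, and in general by density. By (12), $U(0)^2\le c_*$. Hence $\limsup TR\,h_{Q^\Omega}(z)\le c_*$. ∎

### 5.4. The modes on the curves

**Lemma 5.4** *Assume $\log t=o(n)$. For every sufficiently small closed disc $B$ centred at a given point of $Z_a^+$,*
$$\mathrm{Tr}\,G_{Q_B}\ge n\,\ell^+(B)-o(n).$$

*Proof.* Take $B$ so small that $\nabla f\neq0$ and $\deg\le1$ near $B$, and that $Z$ crosses $\partial B$ transversally at two points. Let $V$ be the space of vectors supported in $nB$ that satisfy $u=Pu$ at every non-sink pixel of $nB$. By Lemma 5.1, $\dim V\ge n\ell^+(B)-o(n)$.

For $u\in V$, only triangles with pivot outside $nB$ contribute to $Q(u)$. Hence
$$Q(u)\le Ct\sum_{p\in\Sigma}u(p)^2,\tag{13}$$
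where $\Sigma$ consists of the $O(n)$ pixels within distance $2$ of the boundary circle. We make this sum exponentially small using few linear conditions.

Fix $\delta>0$. By transversality, at most $C\delta n$ pixels of $\Sigma$ have $d\le\delta n$. Require $u=0$ at these pixels.

Cover the rest of $\Sigma$ by boxes $|k|,|j|\le M=\lfloor c\delta n\rfloor$, in layer coordinates centred at pixels with $d>\delta n$. The number of boxes is bounded in terms of $\delta$. For small $c$, we have $d\ge\delta n/2$ and $u=\mathbf 1_{nB}Pu$ on each enlarged box $|k|,|j|\le4M$.

In one box, put $u_k=(u(k,j))_{-M\le j\le2M+k}$ for $-M\le k\le2M$. Then $u_k=P_ku_{k+1}$ with substochastic matrices $P_k$. In particular, $|u|\le\|u_M\|$ on the original box.

A product of $m$ consecutive matrices $P_k$ has $O(n)$ rows, each dominated by an $m$-step law of the walk. By (10), its squared Frobenius norm is at most $Cn(\delta m)^{-1/2}$. Given $\eta>0$, put $i=\lceil\eta n\rceil$, and fix $m$ independent of $n$ so that this bound is at most $i/4$. By the arithmetic–geometric mean inequality, the $i$ largest singular values of such a block have product at most $2^{-i}$.

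The product of the $i$ largest singular values is submultiplicative, by Horn's inequality [16]. So the product of $l=\lfloor M/m\rfloor$ consecutive blocks has $i$-th singular value at most $2^{-l}$. After at most $i$ linear conditions on $u_{M+lm}$, we obtain $\|u_M\|\le2^{-l}\|u\|$.

Choose $\eta$ so that all the boxes together need at most $\delta n$ conditions. On a subspace of $V$ of codimension at most $C\delta n$, (13) now gives
$$Q(u)\le Ctn\,4^{-l}\|u\|^2=o(1)\|u\|^2,$$
because $l$ grows linearly in $n$. Restricting the form to this subspace, Lemma 2.2(a) yields $\mathrm{Tr}\,G_{Q_B}\ge n\ell^+(B)-C\delta n-o(n)$. Let $\delta\to0$. ∎

### 5.5. Proof of Theorem 3.1

**Lemma 5.5** *Let $t\to\infty$ and $\log t=o(n)$. If $\Omega$ is open and $K\subset\Omega$ is compact, then*
$$\sum_{z\in nK}h_{Q^\Omega}(z)\le\mathcal M(K)+o(E),\qquad\mathrm{Tr}\,G_{Q_\Omega}\ge\mathcal M(\Omega)-o(E).$$

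*Proof. Upper bound.* Leverages decrease with $t$, and the bulk term is $o(n)$ for $t\ge n^{3/2}$. We may therefore assume $t\le n^{3/2}$.

Require $u=0$ at all sinks within distance $2n^{3/4}$ of $nK$. By Lemmas 2.2(b) and 5.1, this lowers the sum by at most $n\ell^+(K)+o(n)$. Denote the new leverages by $h'$. For $z\in nK$ and $1\le M\le\sqrt t$, use (9) with $\alpha_k=1-k/M$. Since $W\ge ct$, the Cauchy–Schwarz inequality gives
$$h'(z)\le CM^{-2}\Big\|\sum_{k\le M}r_k\Big\|^2 .\tag{14}$$

First take $M=\lfloor\min(c_0\rho(z),\sqrt t)\rfloor$. By Lemma 5.2(i), the entries of $\sum r_k$ are at most $1$, and they sum to at most $M+1$. Thus
$$h'(z)\le C\big((1+\rho(z))^{-1}+t^{-1/2}\big).\tag{15}$$
This also holds when $\rho(z)<C_0$, since $h'\le1$.

If $d(z)\ge C_0$, we may instead take $M=\lfloor\min(c_0d(z),\sqrt t)\rfloor$. The $r_k$ then have disjoint supports, and (10) gives
$$h'(z)\le C\big(n/d(z)\big)^{1/2}\big(d(z)^{-3/2}+t^{-3/4}\big).\tag{16}$$

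Use (15) where $d\le(nt)^{1/4}$, and (16) where $(nt)^{1/4}<d\le\varepsilon n$. Dyadic summation with (8) yields
$$\sum_{z\in nK,\ d(z)\le\varepsilon n}h'(z)\le C\big(\sqrt t+n^{5/4}t^{-1/4}+\sqrt\varepsilon\,n^2t^{-3/4}\big).$$
The first two terms are $o(E)$, because $\sqrt t\le n^{3/4}$ and
$$n^{5/4}t^{-1/4}=n^{-1/12}(n^2t^{-3/4})^{1/3}n^{2/3}\le n^{-1/12}E .$$

The pixels with $d>\varepsilon n$ stay in a compact set disjoint from $Z$. Lemma 5.3 holds along every convergent sequence, hence uniformly there. These pixels contribute at most $n^2t^{-3/4}(\int_Kw+o(1))$. Let $\varepsilon\to0$.

*Lower bound.* Let $\Omega_\varepsilon$ be the set of points of $\Omega$ at distance more than $\varepsilon$ from $Z\cup\partial\Omega$. If $t\le n^{3/2}$, Lemma 5.3 shows that $n\Omega_\varepsilon$ contributes at least $n^2t^{-3/4}(\int_{\Omega_\varepsilon}w-o(1))$. For larger $t$, this term is $o(E)$ and can be dropped.

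By the Vitali–Besicovitch covering theorem, finitely many disjoint discs $B\subset\Omega$ as in Lemma 5.4, of radius less than $\varepsilon$, carry all but $\varepsilon$ of $\ell^+(\Omega)$. They miss $\Omega_\varepsilon$. Since $h_{Q_\Omega}\ge h_{Q_B}$, they contribute at least $n(\ell^+(\Omega)-\varepsilon)-o(n)$. Add the two contributions and let $\varepsilon\to0$. ∎

*Proof of Theorem 3.1.* Apply the upper bound with $\Omega=\mathbb T^2$, and the lower bound to the interior of $K$. This gives (6). Taking $K=\mathbb T^2$ and using Lemma 5.1 gives (5). ∎

### 5.6. Proof of Corollary 3.1

Part (i) follows from Lemma 2.2(c) and (5).

For (ii), reflection through the origin turns backward differences into forward ones, and exchanges the roles of $\ell^+$ and $\ell^-$. The averaged form dominates half of each one-sided form. By Lemma 5.5, its leverages on any compact $K$ sum to at most $n\min(\ell^+(K),\ell^-(K))+o(n)$.

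The measures $\ell^\pm$ have no atoms, and their supports meet in finitely many points. So, for every $\varepsilon>0$, the torus is the union of compact sets $K_1,K_2$ with $\ell^+(K_1)\le\varepsilon$ and $\ell^-(K_2)\le\varepsilon$. The trace is at most $2\varepsilon n+o(n)$. ∎

### 5.7. Proof of Theorem 3.2

Choose open sets with $K\subset\Omega\Subset\Omega_1\Subset\Omega_2$, such that $\overline{\Omega_2}$ contains no critical point. Let $\chi$ be a smooth cutoff equal to $1$ near $\overline{\Omega_2}$ and to $0$ near the critical points.

*An approximate solution.* Let $\nabla_n$ be the forward-difference gradient of step $1/n$ on $\mathbb T^2$, and $\mathrm{div}_n$ the corresponding backward divergence. Define
$$F_0=f,\qquad F_{m+1}=f+\frac\lambda n\,\chi\,\mathrm{div}_n\frac{\nabla_nF_m}{|\nabla_nF_m|}.$$
The map $F\mapsto\chi\,\mathrm{div}_n(\nabla_nF/|\nabla_nF|)$ is bounded and Lipschitz into $C^k$, uniformly in $n$, on bounded subsets of $C^{k+2}$ that are $C^1$-close to $f$. By induction,
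$$\|F_{m+1}-F_m\|_{C^k}\le C_{k,m}(\lambda/n)^{m+1}.$$
Fix $m$ with $\gamma(m+1)\ge10$, and put $f_n=F_m$. Then $f_n\to f$ in $C^\infty$. The image $\tilde x=f_n(\cdot/n)$ and the field $\tilde q=D\tilde x/|D\tilde x|$ satisfy
$$\tilde x+\lambda D^\top\tilde q=f(\cdot/n)+O(n^{-10})\quad\text{on }n\Omega_2 .$$

*Comparison with the solution.* The optimality condition for (1) is $x^\star+\lambda D^\top q=y$, with $|q|\le1$ and $q\cdot Dx^\star=|Dx^\star|$. Put $v=x^\star-\tilde x$. On $n\Omega_2$,
$$v+\lambda D^\top(q-\tilde q)=b+O(n^{-10}),\tag{17}$$
$$(q-\tilde q)\cdot Dv\ge|D\tilde x|(1-q\cdot\tilde q)\ge\frac cn|q-\tilde q|^2 .$$

Let $\mathcal E(O)=\sum_{z\in nO}\big(v^2+\frac\lambda n|q-\tilde q|^2\big)$. For $O\Subset O'\subset\Omega_2$, take a cutoff $0\le\psi\le1$ that equals $1$ on $nO$, is supported well inside $nO'$, and has $|D\psi|\le C/n$. Test (17) against $\psi v$. The terms containing $D\psi$ are at most $C(\lambda/n)|q-\tilde q|(z)\,|v(z+e_i)|$. Young's inequality therefore gives
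$$\mathcal E(O)\le C(\|b\|^2+n^{-10})+C(\lambda/n)^{1/2}\,\mathcal E(O').$$
By (17), $\mathcal E(\Omega_2)\le Cn^4$. Iterating over a fixed number of sets nested between $\Omega_1$ and $\Omega_2$ gives $\mathcal E(\Omega_1)\le C(\|b\|^2+n^{-10})$. Hence
$$\sum_{z\in n\Omega_1}\big(n^2v^2+t|q-\tilde q|^2\big)=o(E).$$

*Comparison of the forms.* Let $\eta\to0$ sufficiently slowly. For all but $o(E)$ pixels $z\in n\Omega$, we have $n|v|\le\eta$ on $\Delta_z$ and $\sqrt t\,|q-\tilde q|(z)\le\eta$. At such a pixel, $\mu_z^\star=(1+O(\eta))\tilde\mu_z>0$, and
$$\sqrt{\lambda/\mu^\star_z}\;q^\perp\!\cdot Du=(1+O(\eta))\sqrt{\lambda/\tilde\mu_z}\;\tilde q^\perp\!\cdot Du+O(\eta)|Du| .$$
Require $u=0$ on the exceptional triangles, which takes $o(E)$ conditions. Then the values of $\|u\|^2+Q^\Omega(u)$ at $x^\star$ and at $\tilde x$ agree up to a factor $1+O(\eta)$.

For vectors supported in $nK$, we have $Q=Q^\Omega$. Lemma 2.2(a,b) thus transfers both bounds of Lemma 5.5 from $\tilde x$ to $x^\star$: the upper bound for $K\subset\Omega$, and the lower bound for the interior of $K$. This proves (6).

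For the last assertion, let $K$ be the complement of small open discs around the critical points, and let their radii tend to zero through values for which $K$ is regular. ∎

### 5.8. Proof of Proposition 3.1

By Lemma 2.2(c), we may take $A=I$. Fix $M>0$ and place a unit mass on every pixel. Process the zones in their order. If a zone contains a pivot of $\mathcal T$ and currently holds mass at most $M$, call it *active*. Pass its mass to the zones of $p_+$ and $p_-$, in proportions $\theta$ and $1-\theta$. All other zones keep their mass.

At most $N/M$ pivot zones are inactive. Requiring $u=0$ on all inactive zones therefore takes at most $s-|\mathcal T|+N/M$ conditions.

For an active zone $X$, let $W_X$ be the weight of its triangle, and let $\mathrm{res}_X(u)$ be the expression squared in Lemma 2.1. Let $g(z,X)\in[0,1]$ be the part of the mass of pixel $z$ that passes through $X$. Back substitution gives
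$$u(z)=\sum_{X\text{ active}}g(z,X)\,\mathrm{res}_X(u),\qquad\sum_zg(z,X)\le M .$$
By (2) and Cauchy–Schwarz, the constrained leverages sum to at most
$$\sum_X\sum_z\frac{g(z,X)^2}{W_X}\le\frac{2M}{\lambda}\sum_{z\in\mathcal T}\mu_z .$$
Apply Lemma 2.2(b) and optimize over $M$. ∎

## 6. CONCLUSIONS

At a generic smooth reconstruction, and for $n^{-1}\ll\lambda\le e^{o(n)}$, the DOF of isotropic TV split into a bulk term of order $n^{5/4}\lambda^{-3/4}$ and a count of minima along lattice lines. The second term survives severe blur, and disappears when the differences are symmetrized.

For smooth data with small noise, we obtained the same law away from critical points, and hence a global lower bound. We have not proved a matching global upper bound in that setting, which would require control of the solution near the critical points. Fixed noise levels also lie outside Theorem 3.2, although Proposition 3.1 applies to them.
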